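\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Hanabi}{\textsc{Hanabi}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\skp}{\mathsf{skip}}

\begin{document}

\title{Solitaire Hanabi with Two Copies of Each Card is NP-complete,\\ Even with Two Colors or a One-Card Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-player, perfect-information model of the card game Hanabi. The deck has $N$ cards with $n$ values and $c$ colors, no card occurs more than $r$ times, and the player may store $h$ cards. Baffier et al.\ proved that deciding whether the game can be won is NP-complete for $r,h\ge 2$ and for $r\ge 3$, $h=1$, using an unbounded number of colors. They left open the case $r=2$, $h=1$, the case of a bounded number of colors, and the parameterized complexity of the problem.

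We answer all three questions with decks that have $r=2$. With an unbounded number of colors, the problem is NP-complete already for $h=1$ and $n=4$. With unbounded hand size and number of values, it is NP-complete already for two colors. More generally, for every choice of constant upper bounds on some of $n,c,r,h$, we show that the problem is in P or that it is NP-complete. With an unbounded number of values, the problem is XNLP-complete parameterized by $h$ when $c=2$, and parameterized by $c$ when $h=1$. Finally, assuming the Strong Exponential Time Hypothesis, the exponent of the known $O(N^{h+c})$-time algorithm for fixed $h\ge1$ and $c\ge 2$ is optimal up to an additive constant.
\end{abstract}

\section{Introduction}

A hardness proof for a game has to let some of its features grow, and it is natural to ask which of them are responsible for the difficulty. Much of algorithmic combinatorial game theory~\cite{HD} is concerned with such questions. For card games, the most faithful generalizations keep the number of suits fixed and allow more ranks, or keep each suit as it is and allow more suits.

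In this paper we consider both generalizations for the cooperative card game Hanabi. We work in the solitaire model of Baffier, Chiu, Diez, Korman, Mitsou, van Renssen, Roeloffzen and Uno~\cite{Baffier}, and we locate the boundary between its polynomial and NP-complete cases.

\subsection{Rules of the Game}

A Hanabi deck has five colors, and the cards of each color carry the values $1,1,1,2,2,3,3,4,4,5$. The team tries to build one pile per color, from $1$ up to $5$. Every player has a small hand that is visible only to the others. A turn is spent giving a hint, playing a card or discarding one, and a card that leaves a hand is replaced from the deck. Since copies are scarce, a card that arrives too early may have to be kept for a long time. The solitaire model isolates this part of the game.

\subsection{Related Work}

Several card games are hard for one player who knows the position of every card, among them UNO~\cite{UNO} and Klondike~\cite{LM}. For Hanabi, Baffier et al.~\cite{Baffier} proved NP-completeness with two copies of each card and a hand of size two, and with three copies and a hand of size one. They also outlined a variant with a constant number of values (they suggest $30$). All of their reductions spend two colors on each variable of a formula. They noted that the case of two copies and hand size one remains open, asked whether hardness survives when the number of colors is bounded instead of the hand size, and proposed a parameterized study. We know of no later progress on these questions. Subsequent work on Hanabi has mostly concerned learning and reasoning about hidden information~\cite{Bard,Perrotin}.

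We borrow several ideas. The description of stored cards by intervals, and the use of a dummy color to occupy part of the hand, come from~\cite{Baffier}. Sections~\ref{sec:three} and~\ref{sec:small} parallel classical results on scheduling jobs that each have a short list of possible intervals. On one machine, three intervals per job give NP-completeness, whereas two lead to \textsc{2-SAT}~\cite{NH,Keil}. In Section~\ref{sec:formulas} we pack Boolean variables into a few numbers that are passed from clause to clause. This follows the lower bounds of Lokshtanov, Marx and Saurabh~\cite{LMS} and, more closely, those of Fomin et al.~\cite{Fomin} for integer programs of small path-width. Our main new ingredient is a way to carry each such number at the cost of either one place in the hand or one color.

\subsection{Model and Definitions}

A \emph{card} has a value in $\{1,\dots,n\}$ and one of $c$ colors. A \emph{deck} is a sequence of $N$ cards in which no card has more than $r$ copies. We assume that each of the $nc$ cards occurs, since otherwise the game is lost. The player knows the deck and draws its cards in order, starting with an empty hand. Each drawn card is discarded, stored or played, and stored cards may be played later. At most $h\ge 1$ cards may be stored at a time. A card of value $a$ can be played exactly when the pile of its color consists of $1,\dots,a-1$. The problem \Hanabi{} asks, given the deck and $h$, whether all piles can be completed. If so, we call the deck \emph{winnable}.

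The class XNLP consists of the parameterized problems that can be solved nondeterministically in time $f(k)|x|^{O(1)}$ and, simultaneously, space $f(k)\log|x|$. Here $x$ is the input, $k$ is the parameter and $f$ is computable~\cite{EST,BGNS}. Completeness refers to parameterized logspace reductions, and an XNLP-hard problem is W[$t$]-hard for every $t$. The Strong Exponential Time Hypothesis (SETH)~\cite{IP} states that for every $\delta>0$ there is a $d$ such that $d$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

\subsection{Results and Organization}

Three algorithms are given in~\cite{Baffier}. They take $O(N)$ time for $r=1$, $O(N+n\log h)$ time for $c=1$, and $O(N(h^2+hc)c^hn^{h+c-1})$ time in general. The last bound is $O(N^{h+c})$ for fixed $h$ and $c$. It is linear in $N$ for fixed $n$ and $c$, because we may assume $h\le nc$. We add two tractable cases and show that, unless $\mathrm{P}=\mathrm{NP}$, there are no others.

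\begin{theorem}\label{thm:main}
Fix $n^*,c^*,r^*,h^*\in\{1,2,\dots\}\cup\{\infty\}$, and restrict \Hanabi{} to instances with $n\le n^*$, $c\le c^*$, $r\le r^*$ and $h\le h^*$. The restricted problem is in P if
\begin{enumerate}[(i)]
\setlength\itemsep{0em}
\item $r^*=1$ or $c^*=1$; or
\item $c^*$ is finite and at least one of $n^*$ and $h^*$ is finite; or
\item $n^*\le 2$, or $(n^*,h^*)=(3,1)$.
\end{enumerate}
In every other case it is NP-complete.
\end{theorem}

Section~\ref{sec:tools} sets up our tools, and Section~\ref{sec:three} treats case~(iii). Section~\ref{sec:small} proves hardness for small hands. Section~\ref{sec:colors} contains the main construction, which gives hardness for two colors as well as the parameterized and SETH lower bounds. The proof of Theorem~\ref{thm:main} is assembled in Section~\ref{sec:classification}. Table~\ref{tab:results} lists the new results.

\begin{table}[htb]
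\centering
\begin{tabular}{|l||l|l|}\hline
Case & Complexity & Reference\\ \hline
$n\le 2$, or $n=3$ and $h=1$ & Polynomial & Theorem~\ref{thm:three}\\ \hline
$r=2$, $h=1$, $n=4$ & NP-complete & Theorem~\ref{thm:small}\\
$r=2$, $h=2$, $n=3$ & NP-complete & Theorem~\ref{thm:small}\\
$r=2$, $c=2$ & NP-complete & Theorem~\ref{thm:colors}(a)\\ \hline
$r=2$, fixed $h\ge1$, $c\ge2$, $h+c\ge16$ & No $O(N^{h+c-14-\varepsilon})$ under SETH & Theorem~\ref{thm:colors}(b)\\
$r=2$, $c=2$, parameter $h$ & XNLP-complete & Theorem~\ref{thm:colors}(c)\\
$r=2$, $h=1$, parameter $c$ & XNLP-complete & Theorem~\ref{thm:colors}(c)\\ \hline
\end{tabular}
\caption{Results of this paper. Quantities that a row does not mention are unbounded.}
\label{tab:results}
\end{table}

\section{Selections, Ladders and Shared Colors}\label{sec:tools}

We begin by replacing play sequences with a static object. A \emph{selection} chooses one copy of every card. A \emph{gap} is the place between two consecutive cards of the deck. A selection \emph{holds} a card at a gap if the selected copy of that card lies before the gap, and the selected copy of some lower card of the same color lies after it. The \emph{load} of a selection is the largest number of cards that it holds at one gap. The following is essentially the criterion of~\cite{Baffier} for $r=1$, applied to the selected copies.

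\begin{observation}\label{obs:selection}
A deck is winnable with hand size $h$ if and only if it has a selection of load at most $h$.
\end{observation}

\begin{proof}
Given a winning play, select the copies that it plays. A card held at a gap has been drawn and cannot have been played yet, so it is in the hand. Conversely, given a selection, discard all other copies and play each selected card as early as possible. At every gap the hand then consists of the held cards.
\end{proof}

In particular, \Hanabi{} is in NP. In our constructions, different colors will have different largest values. To obtain a proper instance, we \emph{pad} the deck by appending the missing high values of each color in increasing order. The new cards are never held and cause no other card to be held.

\medskip
\noindent\textbf{Ladder gadget.}
A \emph{ladder} with $q$ \emph{rungs} is a color whose values are divided into nonempty consecutive blocks $B_0<B_1<\dots<B_q$, and whose cards occur in the order
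\[
\underbrace{B_1\;B_0}_{\text{rung }1}\quad
\underbrace{B_2\;B_1}_{\text{rung }2}\quad\cdots\quad
\underbrace{B_q\;B_{q-1}}_{\text{rung }q}.
\]
Cards of other colors may be interspersed anywhere. Every block is listed in increasing order, except that the first listing of $B_1$ may be in any order. In rung $i$, we call the copies from $B_i$ the \emph{opening} cards and those from $B_{i-1}$ the \emph{closing} cards. The \emph{interior} of the rung consists of the gaps after all its opening cards and before all its closing cards. No card of a ladder has more than two copies.

A selection \emph{uses} rung $i$ if it selects all opening cards and at least one closing card of that rung. In this case each opening card is held from its own position through the whole interior of the rung.

\begin{lemma}\label{lem:ladder}
Every selection uses some rung of a ladder. Conversely, for each $i$ the ladder has a selection that holds only opening cards of rung $i$, and holds nothing after the last closing card of that rung.
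\end{lemma}

\begin{proof}
All opening cards of rung $q$ are selected, as they have no other copies. Let $i$ be the first rung whose opening cards are all selected. If $i>1$, some card of $B_{i-1}$ is not selected in rung $i-1$, so it is selected in rung $i$. If $i=1$, the closing cards have no other copies. In both cases rung $i$ is used.

For the converse, select the closing cards of rungs $1,\dots,i$ and the opening cards of rungs $i,\dots,q$. The selected blocks occur in the order $B_0,\dots,B_{i-2},B_i,B_{i-1},B_{i+1},\dots,B_q$. Each of them, except possibly $B_i$, is listed in increasing order, and the claim follows.
\end{proof}

We call the latter the \emph{canonical} selection for rung $i$.

\medskip
\noindent\textbf{Sharing colors.}
We will give every gadget its own color and merge colors afterwards. For this we recall that, if no point lies in more than $c$ intervals of a finite family, then the family splits into $c$ classes of pairwise disjoint intervals. Indeed, let the first $c$ intervals to start begin new classes. When the $j$-th interval starts, with $j>c$, at least $j-c$ intervals have already ended, so it can follow the $(j-c)$-th interval to end. This rule can be evaluated in logarithmic space.

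The \emph{window} of a color is the interval of positions from the first copy of its card $1$ to its last card. Note that a color may have cards long before its window begins. This is what makes two colors sufficient.

\begin{lemma}\label{lem:merge}
If every position of a deck lies in at most $c$ windows, then the cards can be renamed so that at most $c$ colors occur, while the number of copies of each card and the load of each selection stay the same.
\end{lemma}

\begin{proof}
Split the colors into $c$ classes with pairwise disjoint windows. Let $K_1,K_2,\dots$ be the colors of one class in the order of their windows, and let $n_j$ be the largest value of $K_j$. Merge them by giving card $a$ of $K_j$ the value $n_1+\dots+n_{j-1}+a$.

Fix a selection and a card of $K_j$. Its new lower cards belong to $K_1,\dots,K_{j-1}$, so all their copies precede the selected copy of card $1$ of $K_j$. Hence card $1$ of $K_j$ is still never held. Any other card of $K_j$ already had to wait for card $1$, so it is held at the same gaps as before.
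\end{proof}

\section{At Most Three Values}\label{sec:three}

When there are very few values, each color has at most two selections worth considering.

\begin{theorem}\label{thm:three}
\Hanabi{} can be solved in polynomial time if $n\le 2$, and also if $n=3$ and $h=1$.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, selecting an earlier copy of a card of value $1$, or a later copy of a card of value $n$, never adds a held card at any gap. So we select the first $1$ and the last $n$ of every color. For $n=2$ this determines the selection, and we compute its load.

Let $n=3$ and consider one color. If its selected $2$ precedes its $1$, we switch to the last $2$ before the $1$. The $2$ is then held for no longer than before, and the $3$ is unaffected. If its selected $2$ follows its $1$, we switch to the first $2$ after the $1$. The $2$ is still never held, and the $3$ is held for no longer than before. At most two candidate selections remain for each color.

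For $h=1$, a choice of candidates is feasible exactly when no chosen candidate holds two cards at one gap, and no two chosen candidates hold a card at a common gap. This is a \textsc{2-SAT} instance with one variable per color.
\end{proof}

\section{NP-Hardness (Small Hand, Few Values)}\label{sec:small}

We now show that Theorem~\ref{thm:three} cannot be extended by one more value or one more card in hand, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:small}
\Hanabi{} with $r=2$ is NP-complete for $h=1$ and $n=4$, as well as for $h=2$ and $n=3$.
\end{theorem}

Both reductions start from a \textsc{3-SAT} formula with exactly three literals per clause. All blocks of the ladders in this section are single cards. We write $a_x$ for the card of value $a$ and color $x$.

\medskip
\noindent\textbf{Variable gadget.}
Every occurrence of a literal in the formula receives a \emph{slot}, which consists of two adjacent positions of the deck. A variable $x$ is represented by the two-rung ladder
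\[
2_x\;[\text{slots of the occurrences of }\neg x]\;1_x\qquad
3_x\;[\text{slots of the occurrences of }x]\;2_x .
\]
The first rung stands for $x=\true$ and the second for $x=\false$. Thus each slot lies in the rung that makes its literal false. Let $\sigma$ be the concatenation of the variable gadgets.

\medskip
\noindent\textbf{Clause gadget for $h=1$.}
A clause $W$ is represented by a three-rung ladder. We fill its three slots, from left to right, with
\[
2_W\,1_W,\qquad 3_W\,2_W,\qquad 4_W\,3_W .
\]

\begin{lemma}\label{lem:h1}
The resulting deck has a selection of load at most $1$ if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, take for each variable the canonical selection for the rung of its truth value. For each clause, take the canonical selection for the slot of a true literal. The chosen rungs occupy pairwise disjoint parts of the deck, so the load is $1$.

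Conversely, take a selection of load at most $1$. By Lemma~\ref{lem:ladder} we can pick a used rung of each variable, and this defines an assignment. Every clause uses the rung in one of its slots. That slot cannot lie in a picked rung, since two cards would be held there. Hence its literal is true.
\end{proof}

\noindent\textbf{Clause gadget for $h=2$.}
This time each occurrence $o$ of a literal is a two-rung ladder, and we fill its slot with its first rung $2_o\,1_o$. With one further color $d$, the deck starts with $2_d\,\sigma\,1_d$. For each clause, with occurrences $o,o',o''$, we then append
\[
3_o\;3_{o'}\;3_{o''}\;2_o\;2_{o'}\;2_{o''}.
\]

\begin{lemma}\label{lem:h2}
The resulting deck has a selection of load at most $2$ if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, treat the variables as before. Take the canonical selection for the first rung of each true occurrence and for the second rung of each false one. Between $2_d$ and $1_d$ we hold $2_d$ and at most one other card. In each appended part we hold at most two cards.

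Conversely, take a selection of load at most $2$ and define an assignment by picking a used rung of each variable. The three occurrences of a clause cannot all use their second rungs, so one of them uses the rung in its slot. Since $2_d$ is also held there, the slot does not lie in a picked rung. Hence the clause has a true literal.
\end{proof}

After padding, the two decks have four and three values, respectively. Both have linear size and at most two copies of each card. This proves Theorem~\ref{thm:small}.

\paragraph{The original suits}
Pad the first deck to five values, and insert extra copies next to existing ones until every color reads $1,1,1,2,2,3,3,4,4,5$ as a multiset. This creates no new order of selected cards, so the answer is unchanged. Enclosing the deck in $h-1$ new colors that behave like $d$ raises the required hand size to $h$, and these colors can be completed in the same way. Thus, for every fixed $h\ge1$, the problem is NP-complete for decks made of an unbounded number of standard Hanabi suits.

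\section{Hardness (Few Colors, Many Values)}\label{sec:colors}

We turn to decks with a limited number of colors. Throughout this section the number of values is unbounded.

\begin{theorem}\label{thm:colors}
The following hold for \Hanabi{} with $r=2$.
\begin{enumerate}[(a)]
\setlength\itemsep{0em}
\item For every fixed $c\ge2$, with $h$ part of the input, the problem is NP-complete.
\item Fix $h\ge1$ and $c\ge2$ with $h+c\ge16$, and let $\varepsilon>0$. Unless SETH fails, the problem cannot be solved in time $O(N^{h+c-14-\varepsilon})$.
\item The problem is XNLP-complete parameterized by $h$ for every fixed $c\ge2$, parameterized by $c$ for every fixed $h\ge1$, and parameterized by $h+c$.
\end{enumerate}
\end{theorem}

Here is an outline of the reduction. The deck is a sequence of zones, and in each zone a ladder makes the player choose a rung. The chosen rung fills the hand, so every other gadget must keep out of its way. We exploit this in two ways to compare the rungs chosen in two distant zones. The first occupies one place in the hand between the zones, and the second occupies one color. Reading the index of a rung as a number, we can then maintain running sums and check linear inequalities. Finally, we express a formula by inequalities of which only a few are in progress at a time.

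\subsection{From networks to decks}

A \emph{network} is a sequence of \emph{stations} together with a set of \emph{links}. Station $w$ has \emph{options} $1,\dots,q_w$. A link goes from a station $u$ to a later station $v$ and forbids certain pairs $(i,j)$, where $i$ is an option of $u$ and $j$ is an option of $v$. There are two kinds of links.
\begin{itemize}
\item A \emph{hand link} is given by a function $f\colon\{1,\dots,q_v\}\to\{0,\dots,q_u\}$. It forbids $(i,j)$ if $i>f(j)$. In other words, the options of $u$ that are compatible with a given option of $v$ form a prefix.
\item A \emph{color link} gives integer labels $\alpha(i)$ to some options of $u$ and $\beta(j)$ to some options of $v$, where $\alpha$ and $\beta$ are strictly increasing. It forbids $(i,j)$ if both options are labeled and $\alpha(i)<\beta(j)$.
\end{itemize}
A \emph{solution} chooses an option $o_w$ of each station $w$ and avoids all forbidden pairs.

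A link from $u$ to $v$ \emph{covers} $w$ if $u\le w\le v$, and it \emph{passes} $w$ if $u<w<v$. Let $H_w$ and $C_w$ be the numbers of hand links and color links that cover $w$. Let $b_w$ be the number of hand links that pass $w$, and let $s_w$ be the number of hand links that end at $w$. The network \emph{fits} $(h,c)$ if every station satisfies
\begin{equation}\label{eq:fit}
h\ge H_w+1\qquad\text{and}\qquad c\ge C_w+1+\min(s_w,1).
\end{equation}

\begin{lemma}\label{lem:deck}
Given a network that fits $(h,c)$ and has $Q$ options in total, we can construct a deck with $c$ colors, $r\le2$ and $O(c(h+c)Q)$ cards that is winnable with hand size $h$ if and only if the network has a solution.
\end{lemma}

We first insert, between any two consecutive stations, a new station with one option and no links of its own. A link that covers a new station also covers its predecessor, so~\eqref{eq:fit} is preserved. Now every link passes some station. We also replace the labels of each color link by their ranks, so that they lie in $\{1,\dots,L\}$ with $L=q_u+q_v$. There are three types of gadgets, and for the moment each gadget has its own color.

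\medskip
\noindent\textbf{Station gadget.}
Station $w$ has a ladder $\Lambda_w$ with $q_w$ rungs. Its block $B_0$ is a single card, and each of its other blocks has $h-b_w\ge1$ cards.

\medskip
\noindent\textbf{Switch gadget.}
If $s_w>0$, each option $j$ of $w$ has a two-rung ladder, called the \emph{switch} of $(w,j)$. Its block $B_0$ is the card $1$. Its block $B_1$ has one card for each hand link that ends at $w$, called the \emph{token} of that link. Its block $B_2$ is a single \emph{top card}. The cards of a switch therefore occur in the order
\[
\text{first copies of the tokens},\quad 1,\quad \text{top card},\quad \text{second copies of the tokens}.
\]

\noindent\textbf{Tape gadget.}
Each color link has a \emph{tape}. This is a color with values $1,\dots,2L$ whose cards form two successive \emph{runs} of the sequence
\[
(2,1)\;(4,3)\;\cdots\;(2L,2L-1).
\]
We call $(2\lambda,2\lambda-1)$ \emph{pair} $\lambda$. The two cards of a pair will always be adjacent in the deck, and we say that the gap between them is \emph{inside} the pair.

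\begin{lemma}\label{lem:tape}
A tape has the following properties.
\begin{enumerate}[(a)]
\setlength\itemsep{0em}
\item Let $0\le p\le2L$. Select the values up to $p$ in the first run and the others in the second. Then at most one card is held at a time, and only inside a pair whose two cards are both selected.
\item Let $\lambda<\mu$. Suppose that a selection holds no card of the tape inside pair $\lambda$ of the first run, and none inside pair $\mu$ of the second run. Then it holds a card of the tape at every gap between the runs.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the selected cards occur in increasing order, apart from the pairs that are selected completely.

In (b), card $2\lambda$ is selected in the second run. Otherwise it would be held inside pair $\lambda$ of the first run, because both copies of $2\lambda-1$ come later. Card $2\mu-1$ is selected in the first run. Otherwise $2\mu$ would be held inside pair $\mu$ of the second run, because both of its copies come earlier. Since $2\lambda<2\mu-1$, card $2\mu-1$ is held between the runs.
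\end{proof}

\noindent\textbf{Layout.}
The deck is the concatenation of one \emph{zone} per station, in order. The zone of $w$ has the form
\[
F_{w,0}\;R_{w,1}\;F_{w,1}\;R_{w,2}\;\cdots\;R_{w,q_w}\;F_{w,q_w}.
\]
The tape of a color link from $u$ to $v$ has its first run in the zone of $u$ and its second run in the zone of $v$. The \emph{cell} $R_{w,j}$ consists of the following items, in this order, where items 1 and 3 are absent if $s_w=0$.
\begin{enumerate}
\setlength\itemsep{0em}
\item Card $1$ of the switch of $(w,j)$, followed by its top card.
\item The opening cards of rung $j$ of $\Lambda_w$.
\item The second copies of the tokens of the switch of $(w,j)$, in increasing order.
\item For every color link that starts or ends at $w$ and gives option $j$ a label $\lambda$, pair $\lambda$ of its tape.
\item The closing cards of rung $j$ of $\Lambda_w$.
\end{enumerate}
The remaining cards go into the \emph{fillers} $F_{w,j}$. For a hand link from $u$ to $v$ with function $f$, the first copy of its token in the switch of $(v,j)$ goes into $F_{u,f(j)}$. The pairs of each run that lie in no cell are placed in fillers so that the run has the required order. This is possible because labels increase strictly. The order within a filler is otherwise arbitrary.

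The gap right after item 2 lies in the interior of rung $j$ of $\Lambda_w$, and also in the interior of the second rung of the switch of $(w,j)$, if there is one. The gaps inside the pairs of item 4 lie in the interior of rung $j$ of $\Lambda_w$ as well.

\begin{lemma}\label{lem:complete}
If the network has a solution, then the deck has a selection of load at most $h$.
\end{lemma}

\begin{proof}
Let $(o_w)$ be a solution. In $\Lambda_w$ take the canonical selection for rung $o_w$. In the switch of $(w,j)$ take the canonical selection for the first rung if $j=o_w$, and for the second rung otherwise. Each hand link then has exactly one token that is ever held, namely the one in the switch of the option chosen at its end.

For a color link from $u$ to $v$, apply Lemma~\ref{lem:tape}(a) with $p=2\beta(o_v)-1$ if $o_v$ is labeled, and with $p=0$ otherwise. A pair of this tape in $R_{v,o_v}$ is not selected completely, because its lower card is taken from the first run. A pair in $R_{u,o_u}$ is not selected completely either. Indeed, either $p=0$ or $\alpha(o_u)\ge\beta(o_v)$, and in both cases $2\alpha(o_u)>p$. So no tape holds a card within a chosen cell $R_{w,o_w}$.

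Consider a gap between two cards of $R_{w,o_w}$. The tokens of links that end at $w$ were released by the first card of this cell. If a hand link goes from $w$ to $v$, its held token is drawn in $F_{w,f(o_v)}$, which comes after the cell because $f(o_v)\ge o_w$. No top card is held here. Thus we hold $b_w$ tokens, at most $h-b_w$ cards of $\Lambda_w$, and nothing else.

Now consider any other gap, and let it follow a card in the zone of $w$. No station gadget holds a card there, and at most $H_w$ tokens are held. A top card is held only within items 1--3 of its own cell, and a tape card only inside a pair. These ranges are pairwise disjoint, so at most one further card is held. The total is at most $H_w+1\le h$.
\end{proof}

\begin{lemma}\label{lem:sound}
If the deck has a selection of load at most $h$, then the network has a solution.
\end{lemma}

\begin{proof}
For each station $w$, let $o_w$ be a rung of $\Lambda_w$ that the selection uses, and let $G_w$ be its interior. We prove two statements by induction, from the last station to the first.
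\begin{enumerate}[(i)]
\item At each gap of $G_w$, the held cards are exactly the $h-b_w$ opening cards of rung $o_w$ and, for every hand link that passes $w$, its token in the switch of $(v,o_v)$, where $v$ is the end of the link.
\item If $s_w>0$, the selection uses the first rung of the switch of $(w,o_w)$.
\end{enumerate}
By (ii) for the later stations, each token named in (i) is held from a zone before that of $w$ until a zone after it. The opening cards are held throughout $G_w$ too. These are $h$ distinct cards, so no other card is held, and (i) follows. In particular, the top card of the switch of $(w,o_w)$ is not held right after item 2 of $R_{w,o_w}$. So the second rung of this switch is not used, and Lemma~\ref{lem:ladder} gives (ii).

We now check the links. Consider a hand link from $u$ to $v$. By (ii), its token in the switch of $(v,o_v)$ is held from $F_{u,f(o_v)}$ until the zone of $v$. If $f(o_v)<o_u$, this token is held in $G_u$. That contradicts (i), since the link does not pass $u$.

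Consider a color link from $u$ to $v$, and suppose that $o_u$ and $o_v$ are labeled and $\alpha(o_u)<\beta(o_v)$. The gap inside pair $\alpha(o_u)$ of the first run belongs to $G_u$, and the gap inside pair $\beta(o_v)$ of the second run belongs to $G_v$. By (i), the tape holds nothing at either gap. By Lemma~\ref{lem:tape}(b), it holds a card everywhere between the runs. This contradicts (i) for a station that the link passes. Hence $(o_w)$ is a solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deck}]
By Observation~\ref{obs:selection} and Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the deck is winnable exactly when the network has a solution. No card has more than two copies.

The window of $\Lambda_w$ lies in the zone of $w$. The window of the switch of $(w,j)$ lies in the cell $R_{w,j}$, although its tokens first appear in earlier zones. The window of a tape lies in the zones of the stations that its link covers. So a position in the zone of $w$ lies in at most $1+\min(s_w,1)+C_w\le c$ windows, and Lemma~\ref{lem:merge} leaves at most $c$ colors.

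The ladder $\Lambda_w$ has at most $2hq_w$ cards, and a switch has $2s_w+2\le2h$ cards. A tape has $4(q_u+q_v)$ cards, and fewer than $c$ color links start or end at any station. The total is $O((h+c)Q)$. Padding to exactly $c$ colors with a common largest value multiplies this by $O(c)$.
\end{proof}

\subsection{From inequalities to networks}

A \emph{system} consists of an ordered list of Boolean variables and a set of inequalities of the form
\[
a_1y_1+\dots+a_ty_t\le M .
\]
Here $t\ge1$, the $a_i$ are positive integers, $M$ is a nonnegative integer, and the $y_i$ are literals of distinct variables, read as $0$ or $1$. We list the terms in the order of their variables, and we require that each variable occurs in at most three inequalities. An inequality is \emph{alive} at all variables from its first to its last, inclusive. The \emph{width} of the system is the largest number of inequalities alive at one variable.

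\begin{lemma}\label{lem:network}
Consider a system with $Z$ variables, width at most $\omega$ and right-hand sides at most $M^*$. Let $h\ge1$ and $c\ge2$ satisfy $h+c\ge\omega+11$. We can construct a network with $O(Z(M^*+1))$ options that fits $(h,c)$ and has a solution if and only if the system is satisfiable.
\end{lemma}

The network has one group of stations for each variable, in the given order. The group of $z$ consists of a variable gadget, followed by one addition gadget for each term that contains $z$ or $\neg z$. We first say what the links forbid, and decide on their kinds afterwards.

\medskip
\noindent\textbf{Variable gadget.}
There are two consecutive \emph{literal stations}, one for $z$ and one for $\neg z$. Each has the options $\false,\true$, in this order. A \emph{negation link} between them forbids $(\false,\false)$.

\medskip
\noindent\textbf{Addition gadget.}
A term $ay$ of an inequality with right-hand side $M$ has three consecutive stations $S,A,T$. Their options are the numbers $0,\dots,M$, and $A$ has the additional option $\skp$. We use the name of a station also for the option chosen there. Three \emph{sum links} require
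\[
(A=\skp\ \text{ or }\ A\ge S+a),\qquad (A=\skp\ \text{ or }\ T\ge A),\qquad T\ge S .
\]
Unless the term is the last one of its inequality, a fourth sum link requires $S'\ge T$, where $S'$ is the first station of the next term. Finally, a \emph{control link} from the literal station of $y$ to $A$ forbids $(\true,\skp)$.

\begin{proof}[Proof of Lemma~\ref{lem:network}]
The bound on the number of options is immediate.

\emph{Equivalence.} Given a satisfying assignment, set each literal station to the value of its literal. For a term $ay$, let $S$ be the sum of the earlier terms of its inequality, and let $T=S+ay$. Let $A=T$ if $y$ is true, and $A=\skp$ otherwise. This is a solution.

Conversely, given a solution, give each variable $z$ the value chosen at the literal station of $z$. By the negation links, the station of every true literal is set to $\true$. Hence $T\ge S+a$ for each term $ay$ with $y$ true, and $T\ge S$ for all other terms. The first $S$ of an inequality is at least $0$, its last $T$ is at most $M$, and $S'\ge T$ between consecutive terms. So the inequality holds.

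\emph{Kinds of links.} A link that forbids a single pair $(i,j)$ can be realized as a color link, with $\alpha(i)=1$, $\beta(j)=2$ and no other labels. We realize all negation links in this way. A control link can be a color link for the same reason. It can also be a hand link, because $\{\false\}$ is a prefix of the options of a literal station.

Every sum link from $u$ to $v$ requires $x_v\ge x_u+d$ for some constant $d$, where $x_u$ and $x_v$ are the chosen numbers, and it imposes nothing if either choice is $\skp$. For each inequality separately, we can realize its sum links in either of two ways.
\begin{itemize}
\item List the options of all its stations as $\skp,0,1,\dots,M$, omitting $\skp$ where it does not exist. The options of $u$ that are compatible with a given option of $v$ then form a prefix, so the sum links are hand links.
\item List them as $\skp,M,\dots,1,0$. Label the number $x$ by $-x-d$ at $u$ and by $-x$ at $v$, and leave $\skp$ unlabeled. The labels increase along the lists, and $-x_u-d<-x_v$ is equivalent to $x_v<x_u+d$. So the sum links are color links.
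\end{itemize}

\emph{Counting.} Split the inequalities into $\omega$ classes so that no two in one class are alive at the same variable. The sum links of an inequality cover only stations in the groups of variables at which it is alive. Each of its own stations is covered by at most three of them, and any other station by at most one. Therefore the sum links of any $k$ classes cover each station at most $k+2$ times, and each literal station at most $k$ times. In addition, a station is covered by at most three control links. A negation link covers only its two literal stations, and no hand link ends at a literal station.

If $h\le5$, then $c\ge\omega+6$, and we make every link a color link. This gives $H_w=s_w=0$ and $C_w\le\omega+5$ for all $w$, so~\eqref{eq:fit} holds.

If $h\ge6$, let $k_1=\min(\omega,h-6)$ and $k_2=\omega-k_1$. We realize the control links and the sum links of $k_1$ classes as hand links, and the sum links of the other $k_2$ classes as color links. Then $H_w+1\le k_1+6\le h$. If $k_2=0$, a literal station has $C_w=1$ and $s_w=0$, and every other station has $C_w=0$, so two colors suffice. If $k_2>0$, then $k_2=\omega-h+6\le c-5$, and $C_w+1+\min(s_w,1)\le k_2+4\le c$ for all $w$.
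\end{proof}

The constructions in Lemmas~\ref{lem:deck} and~\ref{lem:network} only list and sort gadgets and cards. Together they take time $Z(M^*+1)$ times a polynomial in $h+c$ and $\log(Z+M^*)$. If all numbers are written in unary, they can also be carried out in logarithmic space. Indeed, each object is specified by a constant number of indices, positions, ranks and value offsets are obtained by counting, and both partitions into classes follow the rule given before Lemma~\ref{lem:merge}.

\subsection{From formulas to inequalities}\label{sec:formulas}

It remains to express a CNF formula by a system of small width. We assume that clauses are nonempty and do not repeat a variable. Each clause will be tested on its own copy of the variables.

\medskip
\noindent\textbf{Equality gadget.}
Consider $k\ell$ Boolean variables, arranged in $k$ consecutive \emph{words} of $\ell$ bits. Suppose that the list of variables of a system contains $t\ge2$ copies of them, one after another and possibly separated by other variables. Let $X^j_i\in\{0,\dots,2^\ell-1\}$ be the number written in word $i$ of copy $j$. The gadget consists of the inequalities
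\begin{equation}\label{eq:equal}
X^j_i\le X^{j+1}_i\quad(1\le i\le k,\ 1\le j<t),
\qquad\qquad
\sum_{i=1}^k X^t_i\le\sum_{i=1}^k X^1_i .
\end{equation}
If a word has value $X=\sum_b2^bz_b$, then $2^\ell-1-X=\sum_b2^b(\neg z_b)$. Hence these inequalities can be written in the required form, with right-hand sides at most $k2^\ell$.

\begin{lemma}\label{lem:equal}
The inequalities~\eqref{eq:equal} hold if and only if all copies are equal. Each variable of a copy occurs in two of them, and at most $k+2$ of them are alive at any variable.
\end{lemma}

\begin{proof}
No word may decrease from one copy to the next, so the last inequality holds exactly when no word increases. A variable of an intermediate copy occurs in two comparisons between neighboring copies. A variable of the first or last copy occurs in one such comparison and in the last inequality. For each $i$, at most one comparison of word $i$ is alive at any variable, except within a copy of word $i$, where two may be. Together with the last inequality, this makes at most $k+2$.
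\end{proof}

\noindent\textbf{Clause gadget.}
A clause $y_1\vee\dots\vee y_s$ becomes the inequality $(\neg y_1)+\dots+(\neg y_s)\le s-1$, written on the copy of the variables that belongs to this clause.

\begin{proof}[Proof of Theorem~\ref{thm:colors}(a) and (b)]
Take a CNF formula with $\nu$ variables and $m\ge2$ clauses, and let $k\ge1$. After adding unused variables, arrange the variables in $k$ words of $\ell=\lceil\nu/k\rceil$ bits. Make one copy of all variables for each clause, add the clause gadgets, and join the copies by an equality gadget. By Lemma~\ref{lem:equal}, each variable occurs in at most three inequalities, and the resulting system is satisfiable exactly when the formula is. It has $mk\ell$ variables, width at most $k+3$ and right-hand sides at most $k2^\ell$. By Lemmas~\ref{lem:network} and~\ref{lem:deck}, for all $h\ge1$ and $c\ge2$ with $h+c\ge k+14$ we obtain an equivalent \Hanabi{} instance with $r\le2$ and
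\[
N=O\bigl(c(h+c)\,mk^2\ell\,2^\ell\bigr).
\]

For (a), choose $k=\nu$ and $h=\nu+12$. Then $\ell=1$, and the reduction takes polynomial time.

For (b), choose $k=h+c-14\ge2$, which is a constant. We may assume $\varepsilon\le1$. The deck has size $2^{\nu/k}(\nu m)^{O(1)}$ and is built within the same time bound. An algorithm with running time $O(N^{k-\varepsilon})$ would thus decide satisfiability in time $2^{(1-\varepsilon/k)\nu}(\nu m)^{O(1)}$, whatever the length of the clauses. This contradicts SETH.
\end{proof}

\subsection{Modifying the reduction for XNLP}

We reduce from \textsc{Chained Multicolored Clique}. Its input is a graph whose vertex set $V$ is partitioned into classes $V_{s,i}$, for $1\le s\le\tau$ and $1\le i\le k$. The classes $V_{s,1},\dots,V_{s,k}$ form \emph{layer} $s$. The question is whether one vertex can be picked from each class so that any two picked vertices in the same layer or in consecutive layers are adjacent. Parameterized by $k$, this problem is XNLP-complete~\cite[Theorem~3.5]{BGNS}.

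\begin{proof}[Proof of Theorem~\ref{thm:colors}(c)]
A nondeterministic machine can play the game in polynomial time while remembering only its position in the deck, the heights of the piles and the hand. This takes $O((h+c)\log N)$ bits, which gives membership in all three cases.

For hardness, we may assume that no class is empty. Let $\ell=\max(1,\lceil\log_2|V|\rceil)$. Give each class a word of $\ell$ bits whose value, taken modulo the size of the class, names one of its vertices. For each $s$, let $\varphi_s$ be the following formula on the words of layers $s$ and $s+1$, where layer $\tau+1$ is empty. For every two distinct classes of these layers, and every two values of their words that name nonadjacent vertices, it has a clause that excludes this combination. The graph is a yes-instance exactly when $\varphi_1\wedge\dots\wedge\varphi_\tau$ is satisfiable. If there are no clauses, we output a fixed winnable instance.

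List the clauses of $\varphi_1,\dots,\varphi_\tau$ in this order. For each clause of $\varphi_s$, make a new copy of the variables of layers $s$ and $s+1$ only, and add its clause gadget. For each layer that has at least two copies, join these copies by an equality gadget. The system is satisfiable exactly when the formula is, and each variable occurs in at most three inequalities.

The copies of layer $s$ belong to clauses of $\varphi_{s-1}$ and $\varphi_s$. Hence, at a variable that belongs to a clause of $\varphi_s$, only that clause and the equality gadgets of layers $s$ and $s+1$ can be alive. So the width is at most $2(k+2)+1=2k+5$. All numbers in the system are polynomial in $|V|$, and the system can be written down in logarithmic space.

Lemmas~\ref{lem:network} and~\ref{lem:deck} now give, in logarithmic space, an equivalent deck with $r\le2$, provided that $h\ge1$, $c\ge2$ and $h+c\ge2k+16$. For fixed $c$ we take $h=2k+14$, and for fixed $h$ we take $c=2k+15$. Either choice also proves hardness for the parameter $h+c$.
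\end{proof}

\subsection{The complete classification}\label{sec:classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cases (i) and (ii) are covered by the algorithms of~\cite{Baffier} quoted before the theorem, and case (iii) by Theorem~\ref{thm:three}. Suppose that none of them applies. Then $r^*\ge2$, $c^*\ge2$ and $n^*\ge3$. If $c^*$ is finite, then $n^*=h^*=\infty$, and Theorem~\ref{thm:colors}(a) applies. If $c^*=\infty$, then either $n^*\ge4$, or $n^*=3$ and $h^*\ge2$, and Theorem~\ref{thm:small} applies.
\end{proof}

\section{Conclusions}

We have classified solitaire Hanabi under all constant upper bounds on its four parameters. Two copies of each card suffice for every hardness result. When the number of values is unbounded and there are at least two colors, the hand and the piles play similar roles: in our construction, each additional place in the hand and each additional color carries one more number through the deck. This accounts for the sum $h+c$ in the exponent of the dynamic program of Baffier et al.

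Some questions remain. Under SETH, the best exponent for fixed $h\ge1$ and $c\ge2$ lies between $h+c-14$ and $h+c$, and we do not know its exact value. It would also be interesting to know how well the largest number of playable cards, which is the score in the real game, can be approximated.

\end{document}
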